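\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in,footskip=0.5in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Proof of the Minimax Rate for Standard Transformers via Polynomial Minorants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai and Sun proved that least squares over standard Transformers estimates a $C^{s,\lambda}$ regression function at the minimax rate, up to a squared logarithm. We give a short, self-contained proof of this theorem and of the two approximation theorems that accompany it, within all of their bounds on size, weights and failure probability. We lower each Taylor polynomial of the target until it lies below the target on the whole cube, and a one-line ReLU recursion then climbs to the target through these minorants. The network never locates its input in a grid cell, so it needs no partition of unity, coefficient lookup or repair at cell boundaries. One attention head suffices, and the statistical step uses only exponential moments and a union bound.
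\end{abstract}

\section{Introduction}

\subsection{Background}

The approximation theory of Transformers \cite{vaswani} goes back to Yun et al.\ \cite{yun}, who proved universality by means of contextual mappings. Kim et al.\ \cite{kim} refined this tool to study memorization, and Jiao et al.\ \cite{jiao} obtained rates for H\"older smoothness at most one. Lai and Sun \cite{laisun} treated every smoothness $\gamma>0$. For inputs with $D$ entries, they showed that $\cO(\epsilon^{-D/\gamma})$ parameters give uniform error $\epsilon$, and deduced a nearly minimax regression bound. Their proof quantizes the input, memorizes Taylor coefficients through a contextual mapping, and multiplies the coefficients by approximate monomials. It then takes medians of $3^D$ shifted copies to correct the error near cell boundaries, and bounds the statistical error by chaining and Gaussian concentration.

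The shortest route that we know in the present literature is to let the Transformer emulate a feedforward network. A scalar version of this reduction is already in \cite[Lemma 8]{laisun}, where it is applied to monomials. General transfer principles are due to Gu, Yang and Zhou \cite{gu}, Hong, Ko and Song \cite{hong}, and de Feo \cite{defeo}. This route avoids contextual mappings, but leaves the main work to an approximation theorem for ReLU networks. The partition-of-unity constructions of Yarotsky \cite{yarotsky} and Schmidt-Hieber \cite{sh} use multiplication networks at every grid point, and exceed the above parameter budget by a logarithm. The more economical constructions of Lu et al.\ \cite{lu} and Nagler \cite{nagler} again locate the cell, retrieve coefficients, multiply, and take medians. (Nagler's result is sharper than is needed here, and gives feedforward regression rates with no logarithm.) This suggests a question:

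\textit{Can the theorem of Lai and Sun be proved in full, from first principles, without building any localization device into the network?}

\subsection{Main Results}

We use the model of \cite{laisun}. Write $a_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. A ReLU network of depth $L$ and width $W$ consists of $L$ affine maps with the entrywise map $a\mapsto a_+$ between them, each hidden layer having at most $W$ neurons. A Transformer $T:\R^{d\times n}\to\R^{d\times n}$ of length $K$ is a composition
\[
T=\mathcal F_{FF}^{(K)}\circ\mathcal F_{SA}^{(K)}\circ\cdots\circ
\mathcal F_{FF}^{(1)}\circ\mathcal F_{SA}^{(1)}\circ\mathcal F_{FF}^{(0)}\circ\mathcal F_{EB}.
\]
The embedding is $\mathcal F_{EB}(X)=W_{EB}X+P$, where the bias $P$ is an arbitrary matrix. The block $\mathcal F_{FF}^{(k)}$ applies one ReLU network, of depth $L_k$ and width $W_k$, to every column. The attention layer is
\[
\mathcal F_{SA}^{(k)}(Z)=Z+\sum_{h=1}^{H_k}W_O^{(h)}W_V^{(h)}Z\,
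\operatorname{softmax}\bigl(Z^\top W_K^{(h)\top}W_Q^{(h)}Z\bigr),
\]
where softmax acts on columns and $W_V^{(h)},W_K^{(h)},W_Q^{(h)}$ have $S_k$ rows. The \emph{size} of $T$ is $\{(L_0,W_0),(H_1,S_1),\dots,(L_K,W_K)\}$. Its \emph{dimension vector} is $(d,d_0,\dots,d_K,d)$, where $d_k$ is the number of rows entering $\mathcal F_{FF}^{(k)}$. For the three kinds of layers, $B_{EB},B_{FF},B_{SA}$ bound the magnitudes of the parameters, and $M_{EB},M_{FF},M_{SA}$ count them. Unless stated otherwise, we count every entry, zero or not, of each layer at its actual width.

Fix an integer $s\ge0$ and $0<\lambda\le1$, and put $\gamma=s+\lambda$ and $D=dn$. We identify $\Omega=[0,1]^{d\times n}$ with $[0,1]^D$ and write $|\cdot|$ for the Euclidean norm. The norm $\|f\|_{C^{s,\lambda}}$ is the largest of the suprema on $\Omega$ of the absolute partial derivatives of order at most $s$ and the $\lambda$-H\"older constants of those of order $s$. Fix also $B>0$. Implied constants may depend on $d,n,s,\lambda,B$.

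\begin{theorem}\label{thm:approx}
Let $0<\epsilon<1$, and let $f:\Omega\to\R^{d\times n}$ satisfy $\|f_{pq}\|_{C^{s,\lambda}}\le B$ for all $p,q$. There is a Transformer $T$ of length one, with size
\[
\bigl\{(3,\cO(1)),\ (1,D),\ \bigl(\cO(\log(2/\epsilon)),\cO(\epsilon^{-D/\gamma})\bigr)\bigr\}
\]
and dimension vector $(d,d+1,2D+1,d)$, such that
\[
\|T_{pq}-f_{pq}\|_{L^t(\Omega)}\le\epsilon\qquad(p\in[d],\ q\in[n],\ 1\le t\le\infty).
\]
Moreover $M_{FF}=\cO(\epsilon^{-D/\gamma})$, $B_{FF}=\cO(\epsilon^{-2/\gamma})$, and $M_{EB},M_{SA},B_{EB},B_{SA}=\cO(1)$. The layer widths do not depend on $f$.
\end{theorem}

\begin{remark}\label{rem:pad}
This contains Theorems 1 and 2 of \cite{laisun}. Those theorems have length $n$, the same orders for the last block and for the parameter counts, larger weight bounds, and
\begin{gather*}
(L_0,W_0)=(4,\cO(\epsilon^{-1/\gamma})),\qquad (H_1,S_1)=((3d+1)\kappa,\max\{D,3\}),\\
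(L_k,W_k)=(3,(4D+11d)\kappa),\qquad (H_{k+1},S_{k+1})=(3d\kappa,3)\qquad(1\le k<n),\\
d_0\ge d+n+1,\qquad d_1=\dots=d_n=(2D+5d)\kappa,
\end{gather*}
where $\kappa=\binom{s+D}{D}$ for $t<\infty$ and $\kappa=3^D\binom{s+D}{D}$ for $t=\infty$. To obtain exactly these shapes, add an identity hidden layer to our first block. After our attention layer, insert $n-1$ pairs consisting of an identity block and an attention layer with $W_O^{(h)}=0$. The identity block needs only width $4D+2$, since $a=a_+-(-a)_+$. Finally, fill the unused rows, neurons and heads with zeros. The parameter counts keep their orders.
\end{remark}

For regression, let $m\ge2$ and
\[
Y_i=f_0(X_i)+\xi_i,\qquad i\in[m].
\]
The $X_i$ are i.i.d.\ with an arbitrary law $\mu$ on $\Omega$. The $\xi_i$ are i.i.d.\ centered Gaussians of variance $\sigma^2$, independent of the $X_i$. A class $\mathcal T$ of Transformers determines the truncated scalar class
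\[
\mathcal F(\mathcal T)=\bigl\{\max\{-B,\min\{T_{11},B\}\}:T\in\mathcal T\bigr\},
\]
and $\widehat f$ denotes any minimizer of $\sum_i(Y_i-f(X_i))^2$ over $\mathcal F(\mathcal T)$. Put $N=m^{D/(2\gamma+D)}$. The main theorem is \cite[Theorem 3]{laisun}.

\begin{theorem}\label{thm:reg}
Suppose $\|f_0\|_{C^{s,\lambda}}\le B$. Let $\mathcal T$ consist of the Transformers of length $n$ with $d_0=d+n+1+3^n$, $d_1=\dots=d_n=(2D+5d)3^D\binom{s+D}{D}$, and
\begin{gather*}
L_k=\cO(\log m),\qquad W_k,M_{FF}=\cO(N),\qquad H_k,S_k,M_{EB},M_{SA},B_{EB}=\cO(1),\\
B_{FF}=\cO\bigl(m^{\max\{6D+2,\gamma/\lambda\}/(2\gamma+D)}\bigr),\qquad B_{SA}=\cO(\log m),
\end{gather*}
where the constants are fixed and sufficiently large. With probability at least $1-2e^{-N}$,
\[
\|\widehat f-f_0\|_{L^2(\mu)}^2\le C\,m^{-2\gamma/(2\gamma+D)}(\log m)^2 .
\]
Here $C$ depends only on $d,n,s,\lambda,B,\sigma$ and the constants defining $\mathcal T$.
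\end{theorem}

The same proof applies if only nonzero parameters are counted. It also applies if $\mathcal T$ is the single architecture of Theorem~\ref{thm:approx} or Remark~\ref{rem:pad}, with its weight bounds, at $\epsilon=m^{-\gamma/(2\gamma+D)}$. The power of $m$ is optimal by Stone's lower bound \cite{stone}.

\subsection{Our Contributions}

The rates are those of Lai and Sun. Our contribution is the proof, which assumes nothing beyond Taylor's theorem and elementary probability.

\begin{itemize}
\item The new step is the proof of Proposition~\ref{prop:relu}. The recursion \eqref{eq:rec} replaces quantization, memorization, multiplication by retrieved coefficients and median smoothing. Its analysis is a short induction, valid at every point of the cube, so one construction serves all $L^t$ norms.

\item As by-products, one attention layer with one head replaces $n$ multi-head layers, and the exponent of $1/\epsilon$ in $B_{FF}$ falls from $\max\{(6D+2)/\gamma,1/\lambda\}$ to $2/\gamma$.

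\item The statistical argument works at the single scale $1/m$. It needs no entropy integral and no concentration theorem for suprema.
\end{itemize}

Several ideas are borrowed, although everything we use is proved below. Approximation by an envelope of simple minorants is classical, with cones in McShane's extension formula \cite{mcshane} and quadratics in max-plus methods \cite{gmq}. Bal\'azs \cite{balazs} estimates Lipschitz functions by maxima of affine functions of nonlinear features. Our minorants are a higher-order form of this idea, which we have not seen used for ReLU rates at arbitrary smoothness. Removing a fixed fraction of the error at each step is familiar from the proof of the Tietze extension theorem. The monomial network is Yarotsky's \cite{yarotsky}. Gathering the input by uniform attention follows \cite{jiao} and \cite[Lemma 8]{laisun}. Proposition~\ref{prop:oracle} is a standard argument in the tradition of Barron \cite{barron}, and Lemma~\ref{lem:cover} discretizes parameters as in \cite{sh,laisun}.

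\subsection{Organization of This Paper}

Section~\ref{sec:main} derives both theorems from three intermediate results. These are proved in Sections~\ref{sec:relu}--\ref{sec:cover}, and Section~\ref{sec:end} concludes.

\section{Proofs of Main Results}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:approx}}

We use two simple facts about ReLU networks without further comment. A nonnegative value passes unchanged through a hidden layer at the cost of one neuron. Also, a network with nonnegative outputs can be fed into another with a ReLU at the joint, so that depths and parameter counts add and the weights are unchanged.

The following proposition is proved in Section~\ref{sec:relu}.

\begin{proposition}\label{prop:relu}
Let $g:\Omega\to[0,1]$. Suppose that for every $v\in\Omega$ there is a polynomial $P_v$ of degree at most $s$, with coefficients in $[-1,1]$, such that
\begin{equation}\label{eq:taylor}
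|g(x)-P_v(x)|\le|x-v|^\gamma\qquad(x\in\Omega).
\end{equation}
For every $0<\epsilon<1$ there is a ReLU network $u$ with $0\le u\le g\le u+\epsilon$ on $\Omega$. It has depth $\cO(\log(2/\epsilon))$, width and parameter count $\cO(\epsilon^{-D/\gamma})$, and weight bound $\cO(\epsilon^{-2/\gamma})$. Its layer widths do not depend on $g$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
The Taylor polynomial of $f_{pq}$ of degree $s$ at $v$ has coefficients $\cO(1)$. Its remainder at $x$ is
\[
\sum_{\alpha_1+\dots+\alpha_D=s}\bigl(\partial^\alpha f_{pq}(\zeta)-\partial^\alpha f_{pq}(v)\bigr)\frac{(x-v)^\alpha}{\alpha!}=\cO(|x-v|^\gamma)
\]
for some $\zeta$ on the segment $[v,x]$. Hence Proposition~\ref{prop:relu} applies to $g_{pq}=\frac12+f_{pq}/A$ for a large constant $A\ge1$. Let $u_{pq}:\Omega\to[0,1]$ be the resulting networks, with accuracy $\epsilon/A$. It remains to make column $q$ compute $u_{1q},\dots,u_{dq}$. For this we use the gate
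\begin{equation}\label{eq:gate}
(a-|q-k|)_+=\begin{cases}a,&k=q,\\0,&k\ne q,\end{cases}
\qquad a\in[0,1],\quad k,q\in[n],
\end{equation}
which takes two hidden layers because $|b|=b_++(-b)_+$.

Let $x\in[0,1]^D$ be the flattened input $X$. The embedding sends column $q$ to $(X_{:,q},q)$. The first block applies \eqref{eq:gate} to each entry of $X_{:,q}$ for each $k$, and outputs
\[
(y_q,0,q)\in\R^D\times\R^D\times\R .
\]
Here $y_q$ is $x$ with all entries outside column $q$ set to zero, so $\sum_qy_q=x$.

Take one head with $W_K=W_Q=0$, $W_V=(I_D,0,0)$ and $W_O=(0,nI_D,0)^\top$. All softmax entries equal $1/n$, so column $q$ becomes $(y_q,x,q)$.

The last block runs all $D$ networks $u_{pk}$ on $x$ in parallel, carries $q$ along, and outputs
\[
T_{pq}(X)=A\sum_{k=1}^n\bigl(u_{pk}(x)-|q-k|\bigr)_+-\frac A2=A\,u_{pq}(x)-\frac A2 .
\]
This is within $\epsilon$ of $f_{pq}(X)$ at every point. Since $\Omega$ has volume one, all the $L^t$ bounds follow. The $D$ networks have the same layer widths, so running them in parallel multiplies the width and the parameter count by a constant. The other layers have bounded number, size and weights.
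\end{proof}

\subsection{Proof of Theorem \ref{thm:reg}}

For a class $\mathcal F$ of functions on $\Omega$, let $\mathcal N(\mathcal F)$ be the least size of a subset of $\mathcal F$ that comes within $1/m$ of every member in the supremum norm. The next two results are proved in Sections~\ref{sec:oracle} and~\ref{sec:cover}.

\begin{proposition}\label{prop:oracle}
Suppose that $f_0$ and all members of $\mathcal F$ are measurable and bounded in absolute value by $B$, and that $\mathcal N(\mathcal F)<\infty$. Fix $f^*\in\mathcal F$ and $\tau\ge1$. With probability at least $1-3e^{-\tau}$, every least squares estimator $\widehat f$ over $\mathcal F$ satisfies
\[
\|\widehat f-f_0\|_{L^2(\mu)}^2\le C(B,\sigma)\Bigl(\|f^*-f_0\|_\infty^2+\frac{\tau+\log\mathcal N(\mathcal F)}{m}\Bigr).
\]
\end{proposition}

\begin{lemma}\label{lem:cover}
Fix $c\ge1$. Suppose that every $T\in\mathcal T$ has length at most $c$, block depths at most $c\log m$, and at most $cN$ nonzero parameters. Suppose also that all $W_k,H_k,S_k,d_k$ and all parameter magnitudes are at most $m^c$. Then $\log\mathcal N(\mathcal F(\mathcal T))=\cO(N\log^2m)$, with a constant that may depend on $c$.
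\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
A minimizer exists, because the loss is continuous in the parameters and these range over a finite union of compact sets. Put $\epsilon=m^{-\gamma/(2\gamma+D)}$, so that $\epsilon^{-D/\gamma}=N$ and $\epsilon^2=N/m$. Apply Theorem~\ref{thm:approx} and Remark~\ref{rem:pad} with every component equal to $f_0$. The resulting Transformer lies in $\mathcal T$. Truncation does not increase its error, since $|f_0|\le B$. Thus some $f^*\in\mathcal F(\mathcal T)$ has $\|f^*-f_0\|_\infty^2\le N/m$.

The class $\mathcal T$ satisfies the hypotheses of Lemma~\ref{lem:cover} for a constant $c$. Proposition~\ref{prop:oracle} with $\tau=N+1$ therefore gives
\[
\|\widehat f-f_0\|_{L^2(\mu)}^2\le C\,\frac Nm\log^2m=C\,m^{-2\gamma/(2\gamma+D)}\log^2m
\]
outside an event of probability at most $3e^{-N-1}\le2e^{-N}$.
\end{proof}

\section{Proof of Proposition \ref{prop:relu}: Approximation from Below}\label{sec:relu}

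\subsection{Proof of Proposition \ref{prop:relu}}

Let $r$ be the least even integer with $r\ge\gamma$, so that $2\le r<\gamma+2$. The network computes the monomials of degree at most $r$ once, at the start. After that, the positive part of any polynomial of degree at most $r$ costs one neuron. The monomials come from the following lemma, proved in Section~\ref{sec:mono}.

\begin{lemma}\label{lem:mono}
For $0<\delta<1$ there is a ReLU network $z=(z_\alpha)$, of depth $\cO(\log(2/\delta))$ and with width and weights $\cO(1)$, such that $z_\alpha(x)\in[0,1]$ and $|z_\alpha(x)-x^\alpha|\le\delta$ for all $x\in\Omega$ and all monomials $x^\alpha$ of degree at most $r$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:relu}]
Put $J=(10\sqrt D+1)^D$ and $\theta=1-1/(2J)$. Let $\ell$ be the least integer with $\theta^\ell\le\epsilon$. For $0\le j<\ell$, define a scale $h_j$ and a grid $G_j$ by
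\[
20h_j^\gamma=\theta^j,\qquad G_j=\Omega\cap\frac{h_j}{\sqrt D}\,\mathbb Z^D .
\]
Note that $\epsilon/20<h_j^\gamma<1$.

\medskip\noindent\textbf{Step 1: Lower the Taylor polynomials.}
For $v\in G_j$ let
\[
w_{j,v}(x)=h_j^\gamma\Bigl(1+\frac{|x-v|^r}{h_j^r}\Bigr).
\]
This is a polynomial because $r$ is even, and it is at least $\max\{h_j^\gamma,|x-v|^\gamma\}$ because $r\ge\gamma$. The polynomial $P_v-3w_{j,v}$ has degree at most $r$ and coefficients $\cO(h_j^{\gamma-r})=\cO(\epsilon^{-2/\gamma})$. Replace each of its monomials $x^\alpha$ by $z_\alpha(x)$, and call the result $Q_{j,v}(x)$. We take $\delta$ in Lemma~\ref{lem:mono} to be a small constant times $\epsilon^{1+2/\gamma}$, so that the replacement changes the value by at most $\epsilon/20\le w_{j,v}(x)$. Together with \eqref{eq:taylor}, this gives
\[
w_{j,v}\le g-Q_{j,v}\le5w_{j,v}\qquad\text{on }\Omega .
\]
Consequently, at each $x\in\Omega$:
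\begin{enumerate}
\item[(a)] $g-Q_{j,v}\ge0$ for every $v\in G_j$;
\item[(b)] $g-Q_{j,v}\le\theta^j/2$ for at least one $v\in G_j$;
\item[(c)] $g-Q_{j,v}<\theta^j$ for at most $J$ points $v\in G_j$.
\end{enumerate}
For (b), round the coordinates of $x$ down to the grid. Then $|x-v|\le h_j$, so $5w_{j,v}(x)\le10h_j^\gamma=\theta^j/2$. For (c), the inequality $w_{j,v}(x)<20h_j^\gamma$ forces $|x-v|<5h_j$, which leaves at most $10\sqrt D+1$ choices for each coordinate of $v$.

\medskip\noindent\textbf{Step 2: Climb to the target.}
Define
\begin{equation}\label{eq:rec}
u_0=0,\qquad u_{j+1}=u_j+\frac1J\sum_{v\in G_j}(Q_{j,v}-u_j)_+ .
\end{equation}
We claim that $e_j=g-u_j$ lies in $[0,\theta^j]$ at every point of $\Omega$. This is true for $j=0$; assume it for some $j<\ell$. By (a), each summand in \eqref{eq:rec} is at most $e_j$. A summand is nonzero only if $g-Q_{j,v}<e_j\le\theta^j$, so by (c) at most $J$ summands are nonzero. Hence $e_{j+1}\ge0$. By (b), some summand is at least $e_j-\theta^j/2$. Hence
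\[
e_{j+1}\le\Bigl(1-\frac1J\Bigr)e_j+\frac{\theta^j}{2J}\le\theta^{j+1},
\]
which proves the claim. The $u_j$ are nonnegative, so $u=u_\ell$ satisfies $0\le u\le g\le u+\epsilon$.

\medskip\noindent\textbf{Step 3: Count the parameters.}
Each $Q_{j,v}$ is linear in $z$, so one step of \eqref{eq:rec} takes two layers:
\[
(z,u_j)\longmapsto\Bigl(z,\ u_j,\ \bigl((Q_{j,v}-u_j)_+\bigr)_{v\in G_j}\Bigr)\longmapsto(z,u_{j+1}).
\]
The two ends have bounded dimension. These layers therefore have $\cO(\#G_j)=\cO(\theta^{-jD/\gamma})$ entries, each of magnitude $\cO(\epsilon^{-2/\gamma})$. Summing the geometric series over $j<\ell$ gives $\cO(\epsilon^{-D/\gamma})$ parameters in $2\ell=\cO(\log(2/\epsilon))$ layers. The network $z$ adds $\cO(\log(2/\epsilon))$ layers and parameters. The width is at most the parameter count, and no layer width depends on $g$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mono}}\label{sec:mono}

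We follow \cite{yarotsky}. The tent map $\Lambda(a)=2a_+-4(a-\frac12)_+$ sends $[0,1]$ to itself. On that interval $\pi(a)=a(1-a)$ satisfies $\pi=(\Lambda+\pi\circ\Lambda)/4$. Iterating this identity gives
\[
\operatorname{sq}_\nu(a):=a-\sum_{i=1}^\nu4^{-i}\Lambda^{\circ i}(a)=a^2+4^{-\nu}\pi\bigl(\Lambda^{\circ\nu}(a)\bigr)\in[a^2,a^2+4^{-\nu}].
\]
Updating the nonnegative pair $(\Lambda^{\circ i},\operatorname{sq}_i)$ computes $\operatorname{sq}_\nu$ in depth $\cO(\nu)$, with bounded width and weights. In the identity
\[
ab=\Bigl(\frac{a+b}2\Bigr)^2-\Bigl(\frac{|a-b|}2\Bigr)^2,
\]
replace both squares by $\operatorname{sq}_\nu$, and clip the result to $[0,1]$ using $y\mapsto y_+-(y-1)_+$. This multiplies two numbers in $[0,1]$ with error at most $4^{-\nu}$. Build the monomials in parallel, one factor at a time. All factors lie in $[0,1]$, so the errors add up to at most $r4^{-\nu}$. Take $\nu=\lceil\log_4(r/\delta)\rceil$.\qed

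\section{Proof of Proposition \ref{prop:oracle}: A Union Bound}\label{sec:oracle}

For $f\in\mathcal F$ put $\Delta=f-f_0$ and
\[
U(f)=\sum_{i=1}^m\bigl[(Y_i-f(X_i))^2-\xi_i^2\bigr]=\sum_{i=1}^m\bigl[\Delta(X_i)^2-2\xi_i\Delta(X_i)\bigr].
\]
Thus $U(\widehat f)\le U(f^*)$. Let $\eta=1/(4\sigma^2+4B^2)$, so that $2\eta^2\sigma^2\le\eta/2$ and $\eta\Delta^2\le1$. Integrating out the Gaussian noise gives
\[
\E e^{\pm\eta U(f)}=\Bigl(\E\exp\bigl[(\pm\eta+2\eta^2\sigma^2)\Delta(X_1)^2\bigr]\Bigr)^m .
\]
Since $e^{-a}\le1-a/2$ on $[0,1]$, it follows that
\[
\E e^{-\eta U(f)}\le\Bigl(1-\frac\eta4\|\Delta\|_{L^2(\mu)}^2\Bigr)^m\le e^{-\eta m\|\Delta\|_{L^2(\mu)}^2/4},
\qquad
\E e^{\eta U(f)}\le e^{2\eta m\|\Delta\|_\infty^2}.
\]
Also, by convexity, $\bar\xi=\frac1m\sum_i|\xi_i|$ satisfies $\E e^{\bar\xi}\le\E e^{|\xi_1|}\le2e^{\sigma^2/2}$.

Fix a $1/m$-net $\mathcal G\subset\mathcal F$ of size $\mathcal N(\mathcal F)$. By Markov's inequality, with a union bound in the first line, each of the following statements fails with probability at most $e^{-\tau}$:
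\begin{align*}
\frac m4\|g-f_0\|_{L^2(\mu)}^2&\le U(g)+\frac{\tau+\log\mathcal N(\mathcal F)}\eta\quad\text{for all }g\in\mathcal G,\\
U(f^*)&\le2m\|f^*-f_0\|_\infty^2+\frac\tau\eta,\\
\bar\xi&\le\tau+\log2+\frac{\sigma^2}2 .
\end{align*}
Suppose that all three hold, and choose $g\in\mathcal G$ with $\|g-\widehat f\|_\infty\le1/m$. The $i$th terms of $U(g)$ and $U(\widehat f)$ differ by at most $(4B+2|\xi_i|)/m$. Therefore
\[
U(g)\le U(f^*)+4B+2\bar\xi .
\]
Insert this in the first statement and apply the other two. This gives the asserted bound for $g$. The bound for $\widehat f$ follows from $\|\widehat f-f_0\|_{L^2(\mu)}^2\le2\|g-f_0\|_{L^2(\mu)}^2+2/m^2$.\qed

\section{Proof of Lemma \ref{lem:cover}: Estimation of the Covering Number}\label{sec:cover}

An architecture is specified by $\cO(\log m)$ integers of size $m^{\cO(1)}$, and has $m^{\cO(1)}$ parameter positions. There are therefore $e^{\cO(\log^2m+N\log m)}$ choices of an architecture together with a set of at most $cN$ positions that may be nonzero. Fix one such choice, and compare two parameter vectors with entries in $[-m^c,m^c]$ that differ entrywise by at most $\rho$.

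Write $\|Z\|$ for the largest absolute entry of a matrix. Split the Transformer into $\bar L=\cO(\log m)$ layers. At most $c$ are attention layers, and the others are affine maps, possibly followed by a ReLU. Let $F,F'$ be the same layer under the two parameter vectors. There is $\Gamma=m^{\cO(1)}\ge1$ such that, whenever $R\ge1$ and $\|Z\|,\|Z'\|\le R$,
\begin{equation}\label{eq:layer}
\|F(Z)\|\le\Gamma R,\qquad
\|F(Z)-F'(Z')\|\le
\begin{cases}
\Gamma R^2\beta&\text{for attention layers},\\
\Gamma\beta&\text{for the other layers},
\end{cases}
\end{equation}
where $\beta=\|Z-Z'\|+R\rho$. To see this, change one factor of each matrix product at a time. This settles the affine layers, since the ReLU is $1$-Lipschitz. In a head, $W_OW_VZ$ is bounded by $m^{\cO(1)}R$ and changes by at most $m^{\cO(1)}\beta$, while $Z^\top W_K^\top W_QZ$ changes by at most $m^{\cO(1)}R\beta$. The entries $p_i$ of a softmax and their partial derivatives $p_i(\mathbf 1_{i=j}-p_j)$ are bounded by one in absolute value. Multiplying, summing over the heads and adding the skip connection gives \eqref{eq:layer}.

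For inputs in $\Omega$, the first bound in \eqref{eq:layer} lets us use $R=\Gamma^{\bar L}$ at every layer. The quantity $\beta$ starts at $R\rho$. Each layer multiplies it by at most $2\Gamma$, with an extra factor $R^2$ at the attention layers. The two outputs thus differ on $\Omega$ by at most
\[
(2\Gamma)^{\bar L}R^{2c+1}\rho=e^{\cO(\log^2m)}\rho,
\]
and truncation does not increase the difference. Choose $\rho=e^{-C\log^2m}$, with $C$ so large that this is at most $1/m$.

The parameter cube has dimension at most $cN$, so it splits into $e^{\cO(N\log^2m)}$ cubes of side at most $\rho$. Taking all architectures and sets of positions, we cover $\mathcal F(\mathcal T)$ by $e^{\cO(N\log^2m)}$ sets of diameter at most $1/m$. Pick one member of $\mathcal F(\mathcal T)$ from each set that meets it.\qed

\section{Conclusions}\label{sec:end}

The three main theorems of \cite{laisun} follow from one averaging head, the recursion \eqref{eq:rec} and a union bound. The construction needs no localization device because a lowered Taylor polynomial stays below the target everywhere, and so does no harm far from its center.

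As in \cite{laisun}, the dimension is fixed, and our constants grow rapidly with it. The memorization bound and the explicit Lipschitz constant of that paper are separate results, which our argument neither uses nor recovers. We do not know whether polynomial minorants can also give the sharper feedforward rates of \cite{nagler}.

\begin{thebibliography}{99}

\bibitem{balazs} G.~Bal\'azs. Near-optimal delta-convex estimation of Lipschitz functions. arXiv:2511.15615.

\bibitem{barron} A.~R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, 561--576. Kluwer, 1991.

\bibitem{defeo} F.~de Feo. Approximation theory for transformers. arXiv:2612.28866.

\bibitem{gmq} S.~Gaubert, W.~McEneaney and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In \emph{IEEE Conference on Decision and Control and European Control Conference}, 2011.

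\bibitem{gu} L.~Gu, L.~Yang and F.~Zhou. On the expressive power of Transformers for maxout networks and continuous piecewise linear functions. arXiv:2603.03084.

\bibitem{hong} Y.~Hong, S.~Ko and C.~Song. Transformers subsume MLPs: direct transfer of approximation rates. arXiv:2612.42868.

\bibitem{jiao} Y.~Jiao, Y.~Lai, D.~Sun, Y.~Wang and B.~Yan. Approximation bounds for Transformer networks with application to regression. arXiv:2504.12175.

\bibitem{kim} J.~Kim, M.~Kim and B.~Mozafari. Provable memorization capacity of Transformers. In \emph{ICLR}, 2023.

\bibitem{laisun} Y.~Lai and D.~Sun. Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555.

\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

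\bibitem{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

\bibitem{sh} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897, 2020.

\bibitem{stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{yun} C.~Yun, S.~Bhojanapalli, A.~S. Rawat, S.~J. Reddi and S.~Kumar. Are Transformers universal approximators of sequence-to-sequence functions? In \emph{ICLR}, 2020.

\end{thebibliography}

\end{document}
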